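\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bw{\boldsymbol{w}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bB{\boldsymbol{B}}
\def\bmu{\boldsymbol{\mu}}
\def\bpsi{\boldsymbol{\psi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bvartheta{\boldsymbol{\vartheta}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\mR{\mathbb{R}}
\newtheorem{Thm}{Theorem}

\begin{document}

\title{A Short Proof of Identifiability for Gaussian Cluster-Weighted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given that Gaussian cluster-weighted models with
multivariate response are identifiable. The difference of two mixtures is
evaluated at the point $(2^k,3^k,5^k,\ldots)$. For large $k$, one of its terms
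outweighs all the others together, unless every term has already cancelled. No
earlier result on mixtures is used, and there is no transform, choice of a
generic direction, or induction on the components. The identifiability theorem
of Dang, Punzo, McNicholas, Ingrassia, and Browne follows for a larger class of
models and without its assumption on mixtures of regressions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Cluster-weighted models \citep[CWMs;][]{gershenfeld1997,ingrassia2012} describe
populations in which each group has its own covariate distribution and its own
regression. The fitted groups can be interpreted only if the joint density
determines them. For the Gaussian CWM with multivariate response, this is the
subject of Theorem~1 of \citet{dang2017}. Following \citet{hennig2000} and
\citet{ingrassia2015}, they condition on the covariates and assume that the
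resulting mixtures of regressions are identifiable.

Another route is available. Each component of a Gaussian CWM is jointly Gaussian
\citep{ingrassia2012,deleforge2015}, and finite Gaussian mixtures are
identifiable \citep[Proposition~2]{yakowitz1968}. This moves the difficulty into
the latter result, which is proved by choosing a suitable direction and reducing
to the univariate theorem of \citet{teicher1963}. The components are also
exponentials of polynomials, and the linear independence of such functions can
be obtained by induction \citep[e.g.,][Lemma~1]{beppu2022} or from complex
analysis \citep{narasimhan1971,fraiman2024}.

In this paper, identifiability is proved directly, by evaluating the densities
at explicit points whose coordinates are powers of distinct primes. Both
underlying ideas are borrowed. Looking for a dominant component goes back at
least to \citet{teicher1963}. Prime powers were used to tell monomials apart by
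\citet{grigoriev1987} and \citet{benor1988}, in testing and interpolating sparse
polynomials; the device is a relative of Kronecker substitution. The
contribution is the proof obtained by combining the two, which, to the author's
knowledge, has not appeared before.

Section~\ref{sec:cwm} fixes the notation, and Section~\ref{sec:identifiability}
states the theorem. In Section~\ref{sec:comparison}, the argument is illustrated
and compared with earlier ones. Some consequences are noted in
Section~\ref{sec:discussion}. The complete proof is in Appendix~\ref{app:proof}.

\section{Cluster-weighted models}\label{sec:cwm}

Write $\bx\in\mR^p$ for the covariates and $\by\in\mR^d$ for the responses. Put
$n=p+d$, $\bz=(\bx',\by')'\in\mR^n$, and $\bx^*=(1,\bx')'$. A component is
specified by $\bpsi=(\bB,\bSigma_{\bY},\bmu_{\bX},\bSigma_{\bX})$, where
$\bB\in\mR^{(1+p)\times d}$, $\bmu_{\bX}\in\mR^p$, and both covariance matrices
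are positive definite. Its density is
\begin{equation}\label{eq:component}
f(\bz|\bpsi)=\phi_d(\by|\bB'\bx^*,\bSigma_{\bY})\,
             \phi_p(\bx|\bmu_{\bX},\bSigma_{\bX}),
\end{equation}
where $\phi_q(\cdot|\bmu,\bSigma)$ is the $q$-variate Gaussian density with mean
$\bmu$ and covariance matrix $\bSigma$. A Gaussian CWM has density
\begin{equation}\label{eq:cwm}
h(\bz|\bvartheta)=\sum_{g=1}^G \pi_g f(\bz|\bpsi_g),
\qquad \pi_g>0,\quad \sum_{g=1}^G\pi_g=1,
\end{equation}
with parameter $\bvartheta=\{(\pi_g,\bpsi_g):g=1,\ldots,G\}$.

\section{Identifiability}\label{sec:identifiability}

Let $\cC^*$ be the class of models \eqref{eq:cwm} in which $G$ is any positive
integer and $\bpsi_1,\ldots,\bpsi_G$ are distinct. A subclass of $\cC^*$ is
\emph{identifiable in} a set $\cZ\subseteq\mR^n$ if any two of its members that
agree at every point of $\cZ$ have the same $G$ and, up to order, the same pairs
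$(\pi_g,\bpsi_g)$.

\citet{dang2017} consider the subclass $\cC\subset\cC^*$ in which the pairs
$(\bB_g,\bSigma_{\bY g})$ are already distinct. Their Theorem~1 asserts that
$\cC$ is identifiable in $\cX\times\mR^d$ under two conditions. The first is
that $\cX\subseteq\mR^p$ has Gaussian probability one. The second is that, at
every fixed $\bx\in\cX$, the mixture
$\sum_g\alpha_g(\bx)\phi_d(\by|\bB_g'\bx^*,\bSigma_{\bY g})$, with positive
weights summing to one, is identifiable. The following statement contains theirs
and does not require the second condition.

\begin{Thm}\label{thm:main}
Let $2,3,\ldots,r_n$ be the first $n$ primes, and put
\[
\bw_k=(2^k,3^k,\ldots,r_n^k)',\qquad k=1,2,\ldots.
\]
Then $\cC^*$ is identifiable in $\{\bw_1,\bw_2,\ldots\}$. Consequently, $\cC^*$
and $\cC$ are identifiable in $\cX\times\mR^d$ for every $\cX\subseteq\mR^p$
that has probability one under a $p$-variate Gaussian density.
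\end{Thm}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\section{Illustration and Comparisons}\label{sec:comparison}

Nothing in this section is needed for the proof.

\subsection{One Covariate and One Response}

When $p=d=1$, the logarithm of the ratio of two distinct weighted components is
a nonconstant polynomial $b_0+b_1x+b_2y+b_3x^2+b_4xy+b_5y^2$. At
$(x,y)=(2^k,3^k)$, it equals
\[
b_0+b_1\,2^k+b_2\,3^k+b_3\,4^k+b_4\,6^k+b_5\,9^k.
\]
The last nonzero term drives this to $+\infty$ or $-\infty$. Thus any two
components eventually have very different sizes, whichever parameter
distinguishes them. Finitely many numbers of very different sizes cannot sum to
zero, whatever their signs.

\subsection{Earlier Proofs}

\paragraph{Conditioning on the covariates.}
\citet{dang2017} form posterior weights, remove an exceptional set of covariate
values, invoke the assumed identifiability of the conditional mixtures, and
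integrate to recover the remaining parameters. None of these steps occurs here.
Marginalization is applied only to a single component, to check that it
determines its own parameters.

\paragraph{Reduction to a line.}
The argument of \citet{yakowitz1968} is the closest to the present one; see
\citet{holzmann2006} for elliptical mixtures. Even when it is applied directly
to densities, without moment generating functions, it has two stages. First, one
shows that some line keeps all the components distinct, because finitely many
proper algebraic sets cannot cover the space of directions. Second, one solves
the univariate problem by ordering the components by variance and mean and
comparing their tails. The line must depend on the mixtures. Indeed, given any
line in $\mR^n$, take a hyperplane containing it. Two Gaussian densities with
identity covariance, whose means are distinct mirror images in that hyperplane,
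belong to $\cC$ and agree on the line.

The points $\bw_k$ serve for all mixtures at once, so the existence argument of
the first stage gives way to a substitution. The second stage becomes the
triangle inequality at one point. The saving is smaller than for the other
routes, because the idea of a dominant term is shared, but it comes with a
stronger conclusion: one fixed sequence of density values determines the model.

\paragraph{Exponentials of polynomials.}
The usual algebraic proof of linear independence divides by one term,
differentiates, and inducts on the number of terms. For the induction to close,
the claim must be strengthened to polynomial or rational coefficients
\citep[cf.][Lemma~1]{beppu2022}, and one must check that differentiation leaves
a nontrivial relation. Here, the coefficients remain constants and the relation
is never modified. The complex-analytic approach rests on the much deeper
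theorem of Borel \citep[see][]{fraiman2024}.

\section{Discussion}\label{sec:discussion}

Identifiability of the Gaussian CWM has been derived from unique factorization
of integers and the triangle inequality. Because identifiability passes to
subclasses, Theorem~\ref{thm:main} covers all 196 parsimonious models of
\citet{dang2017}. In each, the covariance matrices are determined, while their
eigenvectors retain the usual ambiguity. The theorem also covers groups that
share a regression and an error covariance and differ only in their covariates,
a case excluded from $\cC$.

The Gaussian form of the components enters only through their continuity and
observation~(i) of the proof. Both persist if $\bB'\bx^*$ is replaced by an
arbitrary vector of polynomials in $\bx$. Hence, the same proof, with the same
points, applies to the polynomial Gaussian CWM \citep{punzo2014}, with no bound
on the degrees. It does not cover $t$ components, whose log-densities are not
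polynomials. The points $\bw_k$ lie far in the tails and are not proposed as a
tool for estimation.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Two observations are needed.

\smallskip\noindent
(i) \emph{If $\bpsi\neq\widetilde{\bpsi}$, then
$\log f(\bz|\bpsi)-\log f(\bz|\widetilde{\bpsi})$ is a nonconstant polynomial in
$\bz$.} It is a polynomial by \eqref{eq:component}. If it were constant, the two
probability densities would be proportional, hence equal. Their factors $\phi_p$
would then agree, by integrating out $\by$, and so would their factors $\phi_d$,
for every $\bx$. Comparing means and covariance matrices would give
$\bpsi=\widetilde{\bpsi}$, because the map $\bx\mapsto\bB'\bx^*$ determines
$\bB$.

\smallskip\noindent
(ii) \emph{If $P$ is a nonconstant polynomial, then $|P(\bw_k)|\to\infty$.} At
$\bw_k$, the monomial $z_1^{a_1}\cdots z_n^{a_n}$ equals $N^k$, where
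$N=2^{a_1}3^{a_2}\cdots r_n^{a_n}$. By unique factorization, different monomials
have different $N$. Hence $P(\bw_k)\sim bN^k$, where $N\geq2$ is the largest
base that occurs in $P$ and $b\neq0$ is its coefficient.

\smallskip
Now suppose that two members of $\cC^*$ agree at every $\bw_k$ but have
different sets of pairs $(\pi_g,\bpsi_g)$. Subtract them and collect the terms
with the same $\bpsi$. Not everything cancels, so
\begin{equation}\label{eq:relation}
c_1f_1(\bw_k)+\cdots+c_mf_m(\bw_k)=0\qquad\text{for all }k,
\end{equation}
where $m\geq1$, every $c_j\neq0$, and $f_1,\ldots,f_m$ are densities
\eqref{eq:component} with distinct parameters. By (i) and (ii), for $k$ large
enough,
\[
\Bigl|\,\log|c_if_i(\bw_k)|-\log|c_jf_j(\bw_k)|\,\Bigr|>\log m
\qquad\text{for all }i\neq j.
\]
For this $k$, the largest term of \eqref{eq:relation} in absolute value is
nonzero and more than $m$ times as large as each of the other $m-1$ terms. The
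sum therefore cannot vanish. This contradiction proves the first assertion.

Finally, a set $\cX$ of Gaussian probability one meets every open ball, so
$\cX\times\mR^d$ is dense in $\mR^n$. By continuity, two members of $\cC^*$ that
agree on it agree at every $\bw_k$, and the first assertion applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben-Or and Tiwari(1988)]{benor1988}
Ben-Or, M. and Tiwari, P. (1988). A deterministic algorithm for sparse
multivariate polynomial interpolation. In \emph{Proceedings of the 20th ACM
Symposium on Theory of Computing}, 301--309.

\bibitem[Beppu et~al.(2022)]{beppu2022}
Beppu, K., Choi, J., Morikawa, K., and Im, J. (2022). Identification enhanced
generalised linear model estimation with nonignorable missing outcomes.
arXiv:2204.10508.

\bibitem[Dang et~al.(2017)]{dang2017}
Dang, U.~J., Punzo, A., McNicholas, P.~D., Ingrassia, S., and Browne, R.~P.
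(2017). Multivariate response and parsimony for Gaussian cluster-weighted
models. \emph{Journal of Classification}, 34, 4--34. arXiv:1411.0560.

\bibitem[Deleforge et~al.(2015)]{deleforge2015}
Deleforge, A., Forbes, F., and Horaud, R. (2015). High-dimensional regression
with Gaussian mixtures and partially-latent response variables.
\emph{Statistics and Computing}, 25, 893--911. arXiv:1308.2302.

\bibitem[Fraiman et~al.(2024)]{fraiman2024}
Fraiman, R., Moreno, L., and Ransford, T. (2024). A Cram\'er--Wold theorem for
mixtures. arXiv:2410.22038.

\bibitem[Gershenfeld(1997)]{gershenfeld1997}
Gershenfeld, N. (1997). Nonlinear inference and cluster-weighted modeling.
\emph{Annals of the New York Academy of Sciences}, 808, 18--24.

\bibitem[Grigoriev and Karpinski(1987)]{grigoriev1987}
Grigoriev, D.~Yu. and Karpinski, M. (1987). The matching problem for bipartite
graphs with polynomially bounded permanents is in NC. In \emph{Proceedings of
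the 28th IEEE Symposium on Foundations of Computer Science}, 166--172.

\bibitem[Hennig(2000)]{hennig2000}
Hennig, C. (2000). Identifiability of models for clusterwise linear regression.
\emph{Journal of Classification}, 17, 273--296.

\bibitem[Holzmann et~al.(2006)]{holzmann2006}
Holzmann, H., Munk, A., and Gneiting, T. (2006). Identifiability of finite
mixtures of elliptical distributions. \emph{Scandinavian Journal of
Statistics}, 33, 753--763.

\bibitem[Ingrassia et~al.(2012)]{ingrassia2012}
Ingrassia, S., Minotti, S.~C., and Vittadini, G. (2012). Local statistical
modeling via a cluster-weighted approach with elliptical distributions.
\emph{Journal of Classification}, 29, 363--401.

\bibitem[Ingrassia et~al.(2015)]{ingrassia2015}
Ingrassia, S., Punzo, A., Vittadini, G., and Minotti, S.~C. (2015). The
generalized linear mixed cluster-weighted model. \emph{Journal of
Classification}, 32, 85--113.

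\bibitem[Narasimhan(1971)]{narasimhan1971}
Narasimhan, R. (1971). Un analogue holomorphe du th\'eor\`eme de Lindemann.
\emph{Annales de l'Institut Fourier}, 21(3), 271--278.

\bibitem[Punzo(2014)]{punzo2014}
Punzo, A. (2014). Flexible mixture modelling with the polynomial Gaussian
cluster-weighted model. \emph{Statistical Modelling}, 14, 257--291.

\bibitem[Teicher(1963)]{teicher1963}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of
Mathematical Statistics}, 34, 1265--1269.

\bibitem[Yakowitz and Spragins(1968)]{yakowitz1968}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite
mixtures. \emph{Annals of Mathematical Statistics}, 39, 209--214.

\end{thebibliography}

\end{document}
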